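Claude

*Autonomous unpublished manuscript*

Research article

# A sharp computational threshold for adaptive estimation of spatially varying slopes, under a hypergraph planted clique conjecture

**Abstract:** We determine when the gain from adapting to an unknown error density can be obtained in polynomial time. The model has $p$ twice differentiable coefficients on the unit square, uniform locations, covariates uniform on $[1,2]^p$, and no intercept. The error density is bounded, has exponential tails and depends on $n$. Its Fisher information has order $n^\iota$, where $0<\iota<(p+7)/(6p+18)$, and a fixed share of it comes from frequencies below $n^\gamma$, where $\iota/2<\gamma<(1+\iota)/3$. The known-density rate $n^{-(1+\iota)/3}$ is then attainable up to logarithms. A spectral estimator attains it in polynomial time if $\gamma<1/3+2\iota/(p+7)$. If $\gamma$ exceeds this value and the $k$-partite hypergraph planted clique conjecture holds, no polynomial-time estimator uniformly improves the least squares rate $n^{-1/3}$ by a power of $n$.

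**Keywords:** adaptive estimation; computational lower bound; planted clique; spatially varying coefficient models

**Mathematics Subject Classification:** 62G08, 62C20, 68Q17

## 1. Introduction

When a regression relationship changes over a region $D=[0,1]^2$, it is commonly described by the spatially varying coefficient model

$$y_i=x_i^\top\beta(u_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $u_i\in D$, $x_i\in\mathbb R^p$, and the errors have an unknown density $f$. Local linear least squares estimates $\beta$ at the rate $n^{-1/3}$. Liu and Cui [1] estimate $f$ from its residuals and maximize the resulting local likelihood by an EM-type algorithm. For fixed $f$, their limit theorem replaces the error variance by $1/I(f)$, where $I(f)=\int f'^2/f$. This corresponds to the rate $\{nI(f)\}^{-1/3}$. We ask how far this improvement can be carried, by any efficient algorithm, when $I(f)$ is large.

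Adaptation to a fixed density goes back to Stone [2] and Bickel [3]. It was developed for nonparametric regression in [4], for varying coefficient models in [5], and for covariate-dependent errors in [6]. Densities that change with $n$ have been studied for location estimation by Gupta et al. [7] and by Compton and Valiant [8]. The closest work is that of Compton and Schramm [9], who give statistical query evidence for a computational gap in adaptive linear regression. Their gap needs a growing number of covariates. Pananjady and Samworth [10] derive from hypergraph planted clique a barrier to a different kind of adaptation, in isotonic regression. Here $p$ is fixed, and we locate the barrier from both sides.

Let $\varphi$ be the characteristic function of $f$, and fix a constant $L$. We use the following conditions throughout.

1) The pairs $(u_i,x_i)$ are i.i.d. uniform on $D\times[1,2]^p$. The errors are i.i.d. and independent of them.

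2) $\beta\in\mathcal B$, the class of $C^2$ maps whose components have all partial derivatives of order $0,1,2$ bounded by one.

3) $f\in\mathcal F_n(\gamma,\iota)$, the class of absolutely continuous densities with mean zero such that
$$f(z)\le Le^{-|z|/L},\qquad I(f)\le Ln^\iota,\qquad \int_0^{n^\gamma}\omega^2|\varphi(\omega)|^2d\omega\ge n^\iota/L .$$

4) $\gamma>0$ and $0<\iota<(p+7)/(6p+18)$. In particular $\iota<1/3$.

By Plancherel's identity, $\int_0^\infty\omega^2|\varphi|^2=\pi\int f'^2\le\pi L I(f)$. Condition 3 therefore says that $I(f)\asymp n^\iota$ and that a fixed share of this information is visible at resolution $n^{-\gamma}$. As in the simulations of [1], there is no intercept.

Least squares residuals are blurred at the scale $n^{-1/3}$, so one might expect a threshold at $\gamma=1/3$. Under Conditions 1–4 and the conjecture of Section 3, the threshold is instead

$$\gamma_c=\frac13+\frac{2\iota}{p+7}.$$

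For sufficiently large $L$, and up to logarithms, the best uniform rates are as follows.

| Range | All estimators | Polynomial time |
|---|---|---|
| $\iota/2<\gamma<\gamma_c$ | $n^{-(1+\iota)/3}$ | $n^{-(1+\iota)/3}$ |
| $\gamma_c<\gamma<(1+\iota)/3$ | $n^{-(1+\iota)/3}$ | $n^{-1/3}$ |

Only the lower bound in the last entry uses the conjecture. The whole gain in the exponent disappears at $\gamma_c$. The number of covariates enters none of the rates, but it determines where this happens.

Section 2 presents the estimator and Section 3 the lower bound. Section 4 discusses what remains open. All proofs are in Appendix A.

## 2. Spectral adaptive estimation method

Let $\mathcal V=n^{-2}\mathbb Z\cap[1,3n^\gamma]$. For $\nu\in\mathcal V$, define a band of frequencies and a cube by

$$\Omega_\nu=\{\nu+j:\ j\in\mathbb Z,\ 0\le j\le\nu/3\},\qquad \Xi_\nu=[4\nu/3,\,2\nu]^p .$$

Write $\varphi_\nu=(\varphi(\omega))_{\omega\in\Omega_\nu}$. For a candidate $b:D\to\mathbb R^p$, let $T_i(b)$ be the vector with entries

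$$T_{i,\omega}(b)=w_\omega(x_i)\,e^{\mathrm i\omega\{y_i-x_i^\top b(u_i)\}},\qquad w_\omega(x)=\frac{\omega^p}{|\Xi_\nu|}\mathbf 1\{\omega x\in\Xi_\nu\},\qquad\omega\in\Omega_\nu .$$

**Proposition 2.1.** *Assume Conditions 1 and 3, and let $\xi$ be uniform on $\Xi_\nu$ and independent of $u$. For bounded measurable $F$ and $F_\omega$,*

$$E\{F(u_i,\omega x_i)T_{i,\omega}(b)\}=\varphi(\omega)\,E\{F(u,\xi)e^{\mathrm i\xi^\top(\beta-b)(u)}\}, \tag{2.1}$$

$$E\Big|\sum_{\omega\in\Omega_\nu}w_\omega(x)F_\omega(u,\omega x)e^{\mathrm i\omega\varepsilon}\Big|^2\le C\sum_{\omega\in\Omega_\nu}E|F_\omega(u,\xi)|^2. \tag{2.2}$$

The last factor in (2.1) does not depend on $\omega$. Grouping observations by $\omega x_i$ therefore produces a matrix whose mean has rank one across the whole band, even when the pilot error is much larger than $1/\nu$. We extract $\varphi_\nu$ from it by a singular vector, as in angular synchronization [11] and one-sided singular subspace estimation [12].

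Split the data into four subsamples of size $n'=\lfloor n/4\rfloor$, and put

$$r=(n^{-1-\iota}\log^2n)^{1/3}.$$

Let $\mathcal S$ be the partition of $D$ into squares of side $1/\lceil r^{-1/2}\rceil$. Let $\mathcal A$ be the set of affine maps $\mathbb R^2\to\mathbb R^p$ with coefficients in $n^{-1}\mathbb Z\cap[-3,3]$.

**Step 1 (pilot).** Partition $D$ into squares of side $1/\lceil n^{1/6}\rceil$. On each, fit affine coefficients to the first subsample by least squares. Call the result $\tilde\beta$.

**Step 2 (spectral step).** For each $\nu\in\mathcal V$, let $q=\lceil\nu n^{-1/3}\log^2n\rceil$. Cut each pilot square into $q^2$ equal squares, and $\Xi_\nu$ into $q^p$ equal cubes. Their products $\Pi_1,\dots,\Pi_N$ partition $D\times\Xi_\nu$. Define the $|\Omega_\nu|\times N$ matrices

$$X_i(\omega,j)=\sqrt N\,T_{i,\omega}(\tilde\beta)\,\mathbf 1\{(u_i,\omega x_i)\in\Pi_j\}.$$

Let $Y_2,Y_3$ be their averages over the second and third subsamples. Take $v_\nu$ to be a leading unit left singular vector of $Y_2Y_3^*$.

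**Step 3 (local fit).** For each $S\in\mathcal S$, use the fourth subsample to form

$$U_\nu(\vartheta,b)=\frac1{n'|S|}\sum_{i:\,u_i\in S}\operatorname{Re}\{e^{-\mathrm i\vartheta}v_\nu^*T_i(b)\}.$$

Maximize $\nu U_\nu(\vartheta,b)$ over $\nu\in\mathcal V$, $\vartheta\in\{2\pi j/n:1\le j\le n\}$ and $b\in\mathcal A$. On $S$, let $\hat\beta$ be the maximizing $b$.

For fixed $p$, these steps take polynomial time. We also consider an exponential-time replacement for Steps 1 and 2.

**Step 2′ (exhaustive search).** For each $\nu$, let $\bar T(b)$ be the average of $T_i(b)$ over the second subsample. Maximize $\|\bar T(b)\|$ over all $b$ that agree with a member of $\mathcal A$ on every $S\in\mathcal S$. Take $v_\nu$ to be the maximizing vector $\bar T(b)$, normalized to length one.

**Theorem 2.1.** *Assume Conditions 1–4. There is a constant $C$ such that*

$$\sup_{\beta\in\mathcal B,\ f\in\mathcal F_n(\gamma,\iota)}P\big(\|\hat\beta-\beta\|_\infty>Cr\big)\to0$$

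*in each of the following cases:*

*(a) $\gamma<(1+\iota)/3$, and $\hat\beta$ is computed by Steps 2′ and 3;*

*(b) $\gamma<\gamma_c$, and $\hat\beta$ is computed by Steps 1, 2 and 3.*

The proof also shows that, for known $f$, Step 3 with $v_\nu$ proportional to $\varphi_\nu$ attains this rate throughout the range in (a). The obstruction below is thus caused by not knowing $f$.

## 3. Computational lower bound

Consider an $s$-uniform hypergraph whose vertices form $k$ known parts of size $Q$. Under $H_0$, hyperedges are present independently with probability $1/2$. Under $H_1$, one vertex is also chosen uniformly from each part, and all hyperedges among the chosen vertices are added. We use the following weak form of the $k$-partite hypergraph planted clique conjecture of Brennan and Bresler [13, Conjecture 2.3].

**Conjecture 3.1.** *Fix $s\ge3$ and $\delta>0$. Along any sequence with $k\to\infty$ and $k^{1+\delta}\le Q\le k^{O(1)}$, no randomized polynomial-time test has both error probabilities tending to zero.*

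As usual for such reductions, algorithms may compute with real numbers and draw uniform and normal variables. An estimator receives the sample and a location, and returns its estimate at that location.

**Theorem 3.1.** *Assume Conditions 1–4 and Conjecture 3.1, and let $\gamma>\gamma_c$. There are $L_0,c>0$, depending only on $(p,\gamma,\iota)$, such that for $L\ge L_0$ every randomized polynomial-time estimator satisfies*

$$\limsup_{n\to\infty}\ \sup_{\beta\in\mathcal B,\ f\in\mathcal F_n(\gamma,\iota)}P\Big(|\hat\beta_1(u)-\beta_1(u)|>c\,n^{-1/3}(\log n)^{-1/6}\Big)>0,$$

*where $u$ is an independent uniform location.*

The densities in the proof are smooth and symmetric, and their ratio to the standard normal density tends uniformly to one. The theorem covers the method of [1] with any bandwidth rule, restarts or residual updates that take polynomial time. It also holds if a varying intercept is added, since the larger model contains (1.1).

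The reduction uses the conversion of bits to Gaussians from [14, 15], the Bernoulli rotations of [13], and the selection mechanism behind skew-normal laws [16]. Two further devices adapt it to (1.1). First, the coefficients are drawn after the responses, from a Gaussian posterior, which reproduces the information available to least squares. Second, a Gray code assigns clique vertices to overlapping pieces of the plane, so that neighbouring pieces share almost all their vertices.

Say that an estimator attains the exponent $e$ if $P(\|\hat\beta-\beta\|_\infty>n^{-e})\to0$ uniformly over the model.

**Corollary 3.1.** *Assume Conditions 1–4, let $\iota/2<\gamma<(1+\iota)/3$, and let $L$ be sufficiently large. The supremum of attainable exponents is $(1+\iota)/3$. Among polynomial-time estimators it is $(1+\iota)/3$ if $\gamma<\gamma_c$ and, under Conjecture 3.1, it is $1/3$ if $\gamma>\gamma_c$.*

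## 4. Concluding remarks

Under Conditions 1–4, an efficient algorithm can exploit features of the error density that are finer than the accuracy of the pilot estimator. Under Conjecture 3.1, the limiting resolution is $n^{-1/3}I(f)^{-2/(p+7)}$, up to a factor $n^{o(1)}$. These statements concern densities that change with $n$, so they do not conflict with limit theorems for fixed $f$.

We have not treated $\gamma=\gamma_c$ or values of $\iota$ beyond Condition 4. With a varying intercept we have proved only the lower bound. Identity (2.1) needs covariates that vary along rays from the origin, and the exact threshold with an intercept remains open.

## A. Appendix

Constants $c,C>0$ do not depend on $n,\beta,f$, and "w.h.p." means with probability tending to one, uniformly over the model. Matrix norms are operator norms unless marked $F$. Auxiliary notation is local to each proof. We use two inequalities from [17, Theorems 1.6 and 1.1].

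**(T1)** Let $X_j$ be independent centred $d_1\times d_2$ matrices with $\|X_j\|\le R$. If $\|\sum EX_jX_j^*\|$ and $\|\sum EX_j^*X_j\|$ are at most $v$, then
$$P\Big(\Big\|\sum X_j\Big\|\ge z\Big)\le(d_1+d_2)\exp\{-z^2/(2v+2Rz/3)\}.$$

**(T2)** Let $X_j$ be independent positive semidefinite $d\times d$ matrices with $\|X_j\|\le R$. Then $P(\|\sum X_j\|\ge z)\le d\,2^{-z/R}$ for $z\ge2e\|\sum EX_j\|$.

### Proof of Proposition 2.1

The vector $\omega x$ is uniform on $[\omega,2\omega]^p\supseteq\Xi_\nu$. Hence $E\{w_\omega(x)F(u,\omega x)\}=EF(u,\xi)$, and independence of $\varepsilon$ gives (2.1).

The frequencies in $\Omega_\nu$ differ by integers, and $\varepsilon$ modulo $2\pi$ has a bounded density. Parseval's identity gives $E|\sum_\omega a_\omega e^{\mathrm i\omega\varepsilon}|^2\le C\sum_\omega|a_\omega|^2$. Applying this conditionally on $(u,x)$ and using $w_\omega\le2^p$ proves (2.2). ∎

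### Proof of Theorem 2.1

Put $J=(n^\iota/\log n)^{1/2}$, $\epsilon=\{\log n/(nr)\}^{1/2}=rJ$ and $K=|\Omega_\nu|$. In both cases $\gamma<(1+\iota)/3<4/9$. Thus, uniformly in $\nu\in\mathcal V$,

$$\nu r\to0,\qquad \nu\epsilon=o(J),\qquad K\epsilon^2\to0. \tag{A.1}$$

**An informative band.** Frequencies below one contribute at most one to the integral in Condition 3. So some interval $[a,4a/3]$ with $1\le a\le n^\gamma$ contributes at least $cJ^2$. Since

$$\int_a^{a+1}\|\varphi_\nu\|^2d\nu\ge\int_a^{4a/3}|\varphi|^2,$$

some real $\nu\in[a,a+1]$ has $\nu\|\varphi_\nu\|\ge cJ$. The function $|\varphi|^2$ is $C$-Lipschitz, so rounding $\nu$ up to $\mathcal V$ lowers $\nu^2\|\varphi_\nu\|^2$ by at most $Cn^{3\gamma-2}=o(1)$. We obtain $\nu_0\in\mathcal V$ with $\nu_0\|\varphi_{\nu_0}\|\ge cJ$.

We first show that Step 3 succeeds whenever

$$|v_{\nu_0}^*\varphi_{\nu_0}|\ge\|\varphi_{\nu_0}\|/2, \tag{A.2}$$

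and then verify (A.2) in each case.

**The local fit.** Condition on all the $v_\nu$, and fix $S$ and $\nu$. Write $v_\nu^*\varphi_\nu=\lambda_\nu e^{\mathrm i\vartheta_0}$ with $\lambda_\nu\ge0$. For $(u,\xi)$ uniform on $S\times\Xi_\nu$, set

$$\Theta=\vartheta_0-\vartheta+\xi^\top(\beta-b)(u),\qquad d^2=d(\vartheta,b)^2=E|e^{\mathrm i\Theta}-1|^2.$$

By (2.1), $EU_\nu(\vartheta,b)=\lambda_\nu(1-d^2/2)$. We claim that for affine $b$,

$$\min\{1,\ \nu\sup_S|\beta-b|\}\le C(d+\nu r). \tag{A.3}$$

The characteristic function of a uniform cube satisfies $|Ee^{\mathrm i\xi^\top z}|\le1-c\min(1,\nu^2|z|^2)$. Hence $d^2\ge cE\min(1,\nu^2|\beta-b|^2)$. The affine Taylor polynomial $b_0$ of $\beta$ is within $Cr$ of $\beta$ on $S$. The affine map $a=\nu(b_0-b)$ satisfies

$$\sup_S|a|\le C(E|a|^2)^{1/2},\qquad \min(1,|a|)\ge|a|/\max(1,\sup_S|a|).$$

Together these facts give (A.3). The oscillation of $\Theta$ is at most $C\nu\sup_S|\beta-b|$, so (A.3) also yields $\sup|e^{\mathrm i\Theta}-1|\le C(d+\nu r)$.

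By (2.2), each summand of $U_\nu(\vartheta,b)$, including the indicator of $S$, has second moment at most $C|S|$. Its modulus is at most $C\sqrt K$. For the difference $U_\nu(\vartheta,b)-U_\nu(\vartheta_0,\beta)$, the corresponding bounds are $C|S|d^2$ and $C\sqrt K(d+\nu r)$.

Write $\mathring U=U-EU$. There are polynomially many choices of $(S,\nu,\vartheta,b)$. Bernstein's inequality and (A.1) show that w.h.p. all of them satisfy

$$|\mathring U_\nu(\vartheta,b)|\le C\epsilon,\qquad|\mathring U_\nu(\vartheta,b)-\mathring U_\nu(\vartheta_0,\beta)|\le C\epsilon(d+\nu r). \tag{A.4}$$

For every $\nu$, the grid point nearest to $(\vartheta_0,b_0)$ has $d\le C\nu r$. Using it at $\nu_0$, we see from (A.1), (A.2) and (A.4) that the maximum in Step 3 is at least $cJ$. The selected $\nu$ therefore has $\nu\lambda_\nu\ge cJ$, that is, $\epsilon/\lambda_\nu\le C\nu r$.

At this $\nu$, compare the maximizer with the nearest grid point. By (A.4), the maximizer's value $\hat d$ of $d$ satisfies

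$$\lambda_\nu(\hat d^2-C\nu^2r^2)\le C\epsilon(\hat d+\nu r).$$

Thus $\hat d\le C\nu r=o(1)$, and (A.3) gives $\sup_S|\hat\beta-\beta|\le Cr$ for every $S$.

From now on, $\nu=\nu_0$.

**Case (a).** Step 2′ has at most $\exp(C\log n/r)$ candidates. The unit sphere of $\mathbb C^K$ has a $1/2$-net of size at most $5^{2K}$, and $K\le C/r$. By (2.2), Bernstein's inequality and (A.1), w.h.p.

$$\max_b\|\bar T(b)-E\bar T(b)\|\le C(\epsilon+\sqrt K\epsilon^2)=o(\|\varphi_\nu\|).$$

By (2.1), $E\bar T(b)$ is a scalar multiple of $\varphi_\nu$. The scalar is $1+o(1)$ for a candidate within $Cr$ of $\beta$. The maximizing vector therefore has norm at least $(1-o(1))\|\varphi_\nu\|$ and lies within $o(\|\varphi_\nu\|)$ of the span of $\varphi_\nu$. This proves (A.2).

**Case (b).** Rescale each pilot square to the unit square. W.h.p. every square contains of order $n^{2/3}$ observations, and its normalized Gram matrix has eigenvalues bounded away from zero. The Taylor remainder is $O(n^{-1/3})$ and the errors are subexponential. Bernstein's inequality then gives, w.h.p. and within every pilot square,

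$$|\beta-\tilde\beta|+n^{-1/6}|\nabla(\beta-\tilde\beta)|\le n^{-1/3}\log n. \tag{A.5}$$

Condition on such a pilot. On each $\Pi_j$, the phase $\xi^\top(\beta-\tilde\beta)(u)$ varies by $O(1/\log n)$. By (2.1),

$$M:=EX_i=\varphi_\nu z^\top,\qquad z_j=N^{-1/2}E\{e^{\mathrm i\xi^\top(\beta-\tilde\beta)(u)}\mid(u,\xi)\in\Pi_j\},$$

and hence $\|z\|\to1$.

Let $t=\max(0,\gamma-1/3)$, so that $(p+7)t<2\iota$. Then

$$K\le Cn^{1/3+t},\qquad N\le n^{1/3+(p+2)t+o(1)}\le n,\qquad n\|\varphi_\nu\|^2\ge n^{1/3+\iota-2t-o(1)}.$$

Since $\iota-2t>(p+3)t/2$, it follows that

$$n\|\varphi_\nu\|^2\ge n^c(K+\sqrt{NK}). \tag{A.6}$$

By (2.2), $E|\operatorname{tr}(P^*X_i)|^2\le C\|P\|_F^2$ for every fixed matrix $P$. Any random $d_1\times d_2$ matrix $X$ with this property has $\|EXX^*\|\le Cd_2$ and $\|EX^*X\|\le Cd_1$. The property passes to the $K\times K$ matrix $X_iP^*$ when $P$ is $K\times N$ and $\|P\|\le1$. Also $\|X_i\|\le C\sqrt{NK}$. For $j=2,3$ and any fixed $K\times N$ matrix $P$, (T1) and $N\le n$ now give, w.h.p.,

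$$\|Y_j-M\|\le C\sqrt{\tfrac{N+K}n}\log n,\qquad\|(Y_j-M)P^*\|\le C\|P\|\sqrt{\tfrac Kn}\log n .$$

Apply the second bound with $(j,P)=(2,M)$ and, conditionally on $Y_2$, with $(j,P)=(3,Y_2)$. By (A.6),

$$\|Y_2Y_3^*-MM^*\|\le C\Big(\|\varphi_\nu\|+\sqrt{\tfrac{N+K}n}\log n\Big)\sqrt{\tfrac Kn}\log n=o(\|\varphi_\nu\|^2).$$

Since $MM^*=\|z\|^2\varphi_\nu\varphi_\nu^*$, a leading left singular vector satisfies (A.2). ∎

### Proof of Theorem 3.1

We turn an estimator that violates the conclusion into a test that violates Conjecture 3.1.

**Parameters.** By Condition 4 and $\gamma>\gamma_c$, we can choose $t$ with

$$\frac{2\iota}{p+7}<t<\frac1{3(p+3)},\qquad\gamma_1:=\frac13+t<\gamma .$$

Put $g=1/6+(p+2)t/2$, so that $g<1/3$. Let $m$ be a sufficiently large fixed integer and $\ell=\lceil gm/\gamma_1\rceil$. For $\kappa\to\infty$, let $Q$ be the least power of two with $Q\ge\kappa^{1+1/m}$, and set

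$$k=(2\ell+m)\kappa,\quad s=2\ell+m+4,\quad K=(\kappa Q)^m,\quad n=\lceil K^{1/\gamma_1}\rceil,\quad\tau=n^{-\gamma_1}.$$

Conjecture 3.1 applies to these $(k,Q,s)$. We have $K\tau\le1$, $K\tau\to1$ and $\kappa\asymp n^{\gamma_1/(2m+1)}$. Therefore

$$Q=n^{O(1/m)},\qquad Q^m=n^{\gamma_1/2+O(1/m)},\qquad\kappa^{2\ell},\,Q^{2\ell}=n^{g+O(1/m)}. \tag{A.7}$$

The constants in $O(1/m)$ do not depend on $m$. Fix an integer $j_0$ with $Q^{j_0}\ge n$ for all large $\kappa$.

**Error densities.** Let $\chi$ be the $j_0$th derivative of a nonzero smooth function supported in $(0,1)$, scaled so that $|\chi|\le1$. Put $\chi_b(z)=\chi(|z|/\tau-b)$ for $0\le b<K$, and $a=n^{\iota/2}\tau=o(1)$. Let $\phi,\Phi$ be the standard normal density and distribution function. For $\sigma\in\{-1,1\}^K$, define

$$G_\sigma=a\sum_b\sigma_b\chi_b,\qquad f_\sigma(z)=c_\sigma\,\phi(z)\,\Phi(G_\sigma(z)), \tag{A.8}$$

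where $c_\sigma=2+O(a)$ is the normalizing constant.

The density $f_\sigma$ is even and at most $C\phi$. The $\chi_b$ have disjoint supports in $[-1,1]$, so differentiation gives

$$I(f_\sigma)\le Cn^\iota,\qquad\|f_\sigma'\|_2^2\ge cn^\iota,\qquad\|f_\sigma''\|_2^2\le Cn^\iota\tau^{-2}.$$

Frequencies above $n^\gamma$ contribute at most $\pi n^{-2\gamma}\|f_\sigma''\|_2^2=o(n^\iota)$ to $\int_0^\infty\omega^2|\varphi|^2$. Hence every $f_\sigma$ lies in $\mathcal F_n(\gamma,\iota)$ once $L\ge L_0$ and $n$ is large.

**Coefficients.** Divide $D$ into $\kappa^\ell\times\kappa^\ell$ equal squares, called districts. Divide these into cells of side $h\asymp(\log n/n)^{1/6}$, where $1/h$ is a multiple of $2\kappa^\ell$. As $g<1/3$, each district has at least $n^c$ cells. Give the cells four colours according to the parities of their coordinates.

Let $\psi$ be smooth, equal to one on $[-1/2,1/2]^2$, and supported in $(-1,1)^2$. For a cell $S$ with centre $u_S$, put $v_S(u)=(u-u_S)/h$. Given matrices $\theta_S\in\mathbb R^{p\times3}$, let

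$$\beta_\theta(u)=\sum_S\psi(v_S(u))\,\theta_S\binom1{v_S(u)} .$$

On $S$, no other cell of the same colour contributes. For a small constant $c_0$,

$$\|\theta\|_\infty\le2c_0h^2\quad\Longrightarrow\quad\beta_\theta\in\mathcal B,\quad|\beta_\theta|\le h^2,\quad|\nabla\beta_\theta|\le h. \tag{A.9}$$

Put $A=c_1h^2/\sqrt{\log n}\asymp n^{-1/3}(\log n)^{-1/6}$, where $c_1$ is a sufficiently small constant. It suffices to rule out an estimator for which

$$P(|\hat\beta_1(u)-\beta_1(u)|>A/4)\to0\quad\text{uniformly over the model.} \tag{A.10}$$

**A Gaussian sample.** Draw $\theta^0\sim N(0,4A^2\mathrm{Id})$. Generate $3n$ observations from (1.1) with coefficients $\beta_{\theta^0}$ and standard normal errors. Write them as $y=X\theta^0+\varepsilon$.

W.h.p. each cell contains at most $Cnh^2$ locations, and then $\|X\|^2\le Cnh^2$. Since $A^2nh^2\le Cc_1^2$, the posterior covariance satisfies

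$$\Sigma=\{X^\top X+(4A^2)^{-1}\mathrm{Id}\}^{-1}\succeq A^2\mathrm{Id}.$$

If this fails, the test accepts $H_0$. Otherwise draw $\bar\theta\sim N(\Sigma X^\top y,\ \Sigma-A^2\mathrm{Id})$. Given the design, any independent $\theta'\sim N(0,A^2\mathrm{Id})$ satisfies

$$(\bar\theta+\theta',\,y)\overset{d}=(\theta^0,\,y). \tag{A.11}$$

In particular, $\bar\theta\sim N(0,3A^2\mathrm{Id})$ given the design.

**Encoding the clique.** Arrange the $k$ parts in $2\ell+m$ groups of $\kappa$ parts. A word in $[\kappa]^\ell$ selects one part from each of $\ell$ groups. List these words so that consecutive words differ in one letter.

To the district $\Delta$ in position $(i,j)$, attach the set $W_\Delta$ of $2\ell$ parts selected by word $i$ in the first $\ell$ groups and word $j$ in the next $\ell$. These sets are distinct. The union of $W_{\Delta'}$ over all districts $\Delta'$ touching $\Delta$, including $\Delta$ itself, has at most $2\ell+4$ members. Extend it within the first $2\ell$ groups to a set $W_\Delta^+$ of exactly that size.

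For each cell $S\subset\Delta$ and each $\zeta\in[Q]^{W_\Delta}$, draw an independent codeword $\theta_S'(\zeta)\sim N(0,A^2\mathrm{Id})$. For $\zeta\in[Q]^k$, let $\beta^\zeta$ be the map $\beta_\theta$ with

$$\theta_S=\bar\theta_S+\theta_S'(\zeta|_{W_\Delta}),\qquad S\subset\Delta .$$

On $\Delta$, this map depends only on $\zeta|_{W_\Delta^+}$. The codewords and $\bar\theta$ have at most $n$ entries in total. For small $c_1$, each exceeds $c_0h^2$ in modulus with probability at most $n^{-3}$. So w.h.p. (A.9) applies to every $\beta^\zeta$.

For $\alpha\in[\kappa]^m$, let $V_\alpha$ be the parts it selects in the last $m$ groups. Identify the $K$ indices $b$ with pairs $(\alpha,\eta)\in[\kappa]^m\times[Q]^m$. Let $H$ be a Hadamard matrix indexed by $[Q]^m$, and define the signs $\sigma(\zeta)_{(\alpha,\eta)}=H(\eta,\zeta|_{V_\alpha})$.

Now form a matrix $B$ with rows indexed by observations and columns by possible hyperedges. If $u_i\in\Delta$ and the hyperedge $\mathsf e$ consists of vertices $\zeta$ in the parts $W_\Delta^+\cup V_\alpha$, set

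$$B_{i\mathsf e}=a\sum_\eta H(\eta,\zeta|_{V_\alpha})\,\chi_{(\alpha,\eta)}(e_i^\zeta),\qquad e_i^\zeta=y_i-x_i^\top\beta^\zeta(u_i).$$

All other entries are zero. If $\mathbf 1_\zeta$ indicates the hyperedges inside the clique $\zeta\in[Q]^k$, then

$$(B\mathbf 1_\zeta)_i=G_{\sigma(\zeta)}(e_i^\zeta). \tag{A.12}$$

**Lemma A.1.** *If $m$ is sufficiently large, then $\|B\|\le n^{-c}$ w.h.p.*

*Proof.* A set $W_\Delta^+$ contains at most $2^{2\ell+4}$ of the sets $W_{\Delta'}$, so each column meets a bounded number of districts. It therefore suffices to bound, simultaneously, the submatrices $B_0$ formed by the rows of one colour in one district $\Delta$.

Let

$$\Gamma(z)=\int\{\chi(w+z)\chi(w)+\chi'(w+z)\chi'(w)\}dw,\qquad R^\zeta_{ij}=\Gamma\{(e_i^\zeta-e_j^\zeta)/\tau\},$$

where $i,j$ range over the rows of $B_0$. The matrix $R^\zeta$ is positive semidefinite. The function $\Gamma$ is even, is supported in $[-1,1]$, and is the $j_0$th derivative of a smooth function with compact support.

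For a real vector $\lambda$, put $F_\pm(w)=\sum_i\lambda_i\chi(\pm e_i^\zeta/\tau-w)$. Then

$$\sum_i\lambda_i\chi_b(e_i^\zeta)=F_+(b)+F_-(b),\qquad\int(F_\pm^2+F_\pm'^2)=\lambda^\top R^\zeta\lambda .$$

The inequality $F(b)^2\le2\int_b^{b+1}(F^2+F'^2)$ and the identity $HH^\top=Q^m\mathrm{Id}$ give

$$B_0B_0^\top\preceq8a^2Q^m\sum_{\zeta\in[Q]^{W_\Delta^+}}R^\zeta. \tag{A.13}$$

Put $\rho=Q\tau/A=n^{-t+O(1/m)}$ and

$$\Lambda=nh^4\rho^{p+3}=n^{1/3-(p+3)t+O(1/m)}.$$

For large $m$ we have $\rho\le1$, $h^2\rho\ge\tau$ and $\Lambda\ge n^c$. Cut $(u,x,y)$-space into boxes with sides $h\rho$ in $u$, $\rho$ in $x$, and $h^2\rho$ in $y$. Given $\theta^0$, the observations are i.i.d. with density at most one. W.h.p. all $|y_i|\le n$, so a Chernoff bound shows that w.h.p. every box contains at most $C\Lambda$ observations.

If (A.9) applies to $\beta^\zeta$, then $x^\top\beta^\zeta(u)$ varies by at most $Ch^2\rho$ on each $(u,x)$-box. Consequently,

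$$\text{for each }i,\text{ each }(u,x)\text{-box contains at most }C\Lambda\text{ indices }j\text{ with }R_{ij}^\zeta\ne0. \tag{A.14}$$

Condition on the Gaussian sample, on $\bar\theta$, and on all codewords except those of the chosen colour in $\Delta$. We may assume that the conditioned quantities obey the box counts and the bound $c_0h^2$. Fix the four labels in $W_\Delta^+\setminus W_\Delta$. The remaining $Q^{2\ell}$ matrices $R^\zeta$ use disjoint sets of unconditioned codewords, so they are independent.

Let $\tilde R^\zeta$ equal $R^\zeta$ if its own codeword entries are bounded by $c_0h^2$, and zero otherwise. The district meets at most $C\kappa^{-2\ell}h^{-2}\rho^{-p-2}$ of the $(u,x)$-boxes. Bounding row sums by (A.14) gives

$$\|\tilde R^\zeta\|\le Cnh^2\rho\,\kappa^{-2\ell}. \tag{A.15}$$

We next bound the mean. Call $j$ near $i$ if $|u_i-u_j|\le h\rho$ and $|x_i-x_j|\le\rho$. Truncation occurs with probability at most $n^{-2}$, so by (A.14) the near indices contribute at most $C\Lambda$ to $\sum_j|ER_{ij}^\zeta|$.

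For every other $j$, the variable $e_i^\zeta-e_j^\zeta$ is conditionally normal, with standard deviation at least $A\rho/2=Q\tau/2$. Indeed, if the two observations lie in different cells, its variance is at least $A^2$. If they lie in the same cell $S$, write $v_i=v_S(u_i)$. The variance is then

$$A^2\big(|x_i-x_j|^2+\|x_iv_i^\top-x_jv_j^\top\|_F^2\big),$$

and the last norm is at least $|v_i-v_j|-|x_i-x_j|$, because $|x_i|\ge1\ge|v_j|$.

Integrating by parts $j_0$ times against the normal density gives $|ER_{ij}^\zeta|\le CQ^{-j_0}\le C/n$ for these $j$. Since $0\preceq\tilde R^\zeta\preceq R^\zeta$,

$$\|E\tilde R^\zeta\|\le\|ER^\zeta\|\le C\Lambda. \tag{A.16}$$

Apply (T2) with (A.15) and (A.16), and take a union bound over districts, colours and the $Q^4$ choices of fixed labels. W.h.p. no truncation occurs, so (A.13) yields

$$\|B\|^2\le Ca^2Q^{m+4}\big(Q^{2\ell}\Lambda+nh^2\rho\,\kappa^{-2\ell}\log n\big).$$

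By (A.7) and the choice of $g$, both terms in parentheses equal $n^{1/2-(p+4)t/2+O(1/m)}$. The prefactor equals $n^{\iota-1/2-3t/2+O(1/m)}$. Hence

$$\|B\|^2\le n^{\iota-(p+7)t/2+O(1/m)},$$

and the exponent is negative for large $m$. ∎

**From the hypergraph to regression data.** Let $\mu=1/\log n$, and let $p_1$ be the density of $N(\mu,1)$ conditioned to lie below $(\log n)/3$. For large $n$ we have $p_1\le2\phi$, so $p_0=2\phi-p_1$ is a density. Replace each present hyperedge by a draw from $p_1$ and each absent one by a draw from $p_0$, using rejection sampling. Call the resulting vector $Y$.

Under $H_0$, $Y\sim N(0,\mathrm{Id})$. Under $H_1$ with clique $\zeta^*$, its law is within $n^Ce^{-c\log^2n}=o(1)$ of $N(\mu\mathbf 1_{\zeta^*},\mathrm{Id})$ in total variation.

Let $Y'$ be an independent standard normal vector in $\mathbb R^{3n}$. If $\|B\|\le\mu$, put

$$Z=\mu^{-1}BY+(\mathrm{Id}-\mu^{-2}BB^\top)^{1/2}Y'.$$

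Otherwise put $Z=Y'$. Give the estimator the first $n$ observations for which $Z_i>0$. If there are fewer than $n$, accept $H_0$.

Under $H_0$, $Z$ is standard normal conditionally on the Gaussian sample, $\bar\theta$ and the codewords. So $(\hat\beta,\bar\theta)$ is independent of the codewords.

Under $H_1$, fix $\zeta^*$. By Lemma A.1, (A.11) and (A.12), the following description holds up to total variation $o(1)$. Given $\beta^{\zeta^*}$, the design is uniform, the $e_i^{\zeta^*}$ are i.i.d. standard normal and independent of it, and

$$Z_i=G_{\sigma(\zeta^*)}(e_i^{\zeta^*})+\text{independent standard normal noise}.$$

An observation with error $z$ is thus retained with probability $\Phi(G_{\sigma(\zeta^*)}(z))=1/2+o(1)$. W.h.p. at least $n$ are retained. They form an i.i.d. sample from (1.1) with coefficients $\beta^{\zeta^*}$ and error density $f_{\sigma(\zeta^*)}$. Moreover, $\beta^{\zeta^*}\in\mathcal B$ w.h.p.

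**The test.** Choose an independent uniform point $u_S'$ in each cell $S$ of the first colour. Reject $H_0$ if, for some district $\Delta$ and some $\zeta\in[Q]^{W_\Delta^+}$,

$$|\hat\beta_1(u_S')-\beta_1^\zeta(u_S')|\le A/4 \tag{A.17}$$

holds for at least half of the cells of that colour in $\Delta$. The whole procedure takes polynomial time.

Under $H_1$, take $\zeta=\zeta^*$. The first colour covers a quarter of $D$, so by (A.10) the expected fraction of its cells that violate (A.17) tends to zero. The test rejects w.h.p.

Under $H_0$, fix $\Delta$ and $\zeta$. Condition on $\hat\beta$, $\bar\theta$, the test points, and all codewords except those of the first colour in $\Delta$. The values $\beta_1^\zeta(u_S')$ are then independent normal variables with standard deviation at least $A$. Each satisfies (A.17) with probability less than $1/4$. There are at least $n^c$ of them, so by Hoeffding's inequality the probability that half succeed is at most $e^{-n^c/8}$. A union bound over the polynomially many pairs $(\Delta,\zeta)$ shows that the test accepts w.h.p.

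Both error probabilities tend to zero, which contradicts Conjecture 3.1. ∎

### Proof of Corollary 3.1

The class is nonempty for large $L$. To see this, use (A.8) with any $\gamma_1\in(\iota/2,\gamma)$, $\tau=n^{-\gamma_1}$ and $K=\lfloor1/\tau\rfloor$.

Fix $f$ in the class. Compare $\beta=0$ with a bump in $\beta_1$ of height $c\,n^{-(1+\iota)/3}$ on a square of side $n^{-(1+\iota)/6}$. For small $c$, both belong to $\mathcal B$. Since

$$\int\{\sqrt{f(z-a)}-\sqrt{f(z)}\}^2dz\le a^2I(f)/4,$$

the squared Hellinger distance between the two laws of the sample is at most $Cc^2$. By Le Cam's two-point argument, no exponent above $(1+\iota)/3$ is attainable, even for known $f$.

Theorem 2.1 attains every smaller exponent, and does so in polynomial time when $\gamma<\gamma_c$. When $\gamma>\gamma_c$, the pilot attains every exponent below $1/3$ by (A.5), while Theorem 3.1 excludes every exponent above $1/3$ for polynomial-time estimators. ∎
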